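\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lk}{\ell_\kappa}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf THE DROPLET LAW FOR ELASTIC MANIFOLDS IN LONG RANGE CORRELATED
GAUSSIAN POTENTIALS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica symmetry breaking and the droplet theory share a prediction for a pinned
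elastic manifold: a competing state of size $\ell$ is populated with probability of
order $T/\ell^\theta$. We prove it, up to constant factors, for harmonic manifolds
of internal dimension $D\le3$ with any finite number of components, in a Gaussian
potential whose increments grow with a Hurst exponent $0<H<1$. The case $D=0$ is the
correlated spatial random energy model of Bouchaud and M\'ezard. The bounds hold at
all scales between the lattice spacing and a fixed fraction of the confinement
length, uniformly for $T\le T_0$ and for systems larger than that length. At zero
temperature, the cheapest excitation of size $\ell$ costs less than $t\ell^\theta$
with probability of order $t$, for $t\le1$. For weakly confined interfaces in
$D=1,2,3$ we deduce that the rescaled force correlator of the functional
renormalisation group has a cusp, which is linear up to a logarithm in the upper
bound. The proofs rest on the log-concavity of a generating function of the Gibbs
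weights.
\end{abstract}

\section{Introduction}

A disordered system at low temperature is described by its ground state and by the
few states which compete with it. When the energies are independent, these states
are the subject of classical extreme value theory, and Bouchaud and M\'ezard
\cite{BM} identified its Gumbel class with one step replica symmetry breaking
({\sc rsb}). They also considered a particle confined in a $d$-dimensional Gaussian
potential with spectrum $q^{-(2-\eta)}$. For $\eta<2-d$ the increments of this
potential grow with distance, and the replica method calls for continuous
{\sc rsb}. They asked how well that solution describes the low lying states when $d$
is finite. They also suggested that the study of such states could connect replicas
with the droplet picture.

The same questions arise for an elastic manifold of internal dimension $D$, the
particle being the case $D=0$. The droplet theory \cite{FH,HF} assumes that the
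cheapest excitation of size $\ell$ moves the manifold by $\ell^\zeta$ and costs a
random energy of order $\ell^\theta$, whose distribution keeps a positive density
down to zero. Two replicas are then $\ell^\zeta$ apart with probability of order
$T/\ell^\theta$. The variational replica solution \cite{MP} gives the same power law
for the Parisi function. In the functional renormalisation group ({\sc frg})
\cite{F}, the competition between states appears as a cusp of the renormalised force
correlator. This cusp is produced by jumps of the ground state, which are analogous
to Burgers shocks \cite{BBM,MLW}.

The exponents $\zeta$ and $\theta$ are known rigorously for a fractional Brownian
potential. Dembin, Elboim and Peled \cite{DEP} obtained them from the height and the
energy fluctuations of the ground state in a box; see also \cite{OPW}. The replica
solution has been studied rigorously in the limit $d\to\infty$ \cite{BK}, and the
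particle in a one dimensional Brownian potential is exactly solvable \cite{Gr,ML}.
The exponents, however, do not decide whether nearly degenerate states exist. The
statistical tilt symmetry \cite{SVBO} does not decide it either: it fixes the mean
square distance between two replicas, but at the value which this quantity has
without any disorder.

We prove the droplet assumption in the form of matching upper and lower bounds, for
Gaussian potentials with Hurst exponent $0<H<1$, for $0\le D\le3$ and for every
finite $d$. The bounds cover all scales up to a fixed fraction of the length set by
a confining well, and they are uniform in the volume once the system is larger than
this length. Theorem~\ref{t:rep} concerns two replicas at a temperature $T\le T_0$,
and Theorem~\ref{t:drop} concerns the energy of a droplet at $T=0$. For interfaces
($d=1$, $1\le D\le3$) in a weak well, Theorem~\ref{t:cusp} gives the cusp, with a
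logarithmic loss in the upper bound. We do not prove that the rescaled distributions
converge.

Our starting point is the formula of \cite{BM} for the participation ratios $Y_k$ of
the random energy model ({\sc rem}). It says that the logarithm of a certain
generating function is linear. We show that in finite dimension this logarithm is
always concave. Its curvature can be computed exactly in one direction and bounded
in another, and this controls how the distance between replicas changes with the
confinement. Log-concavity of the disorder seen from a replica has recently been
used for mean field spin glasses \cite{BoM,CHI}, and the position of the ground
state of the Brownian particle is known to have a log-concave law \cite{BW}.

\section{The model and its scaling regime}

\subsection{Definitions}

Let $D\in\{0,1,2,3\}$, $d\ge1$ and $0<H<1$. The internal space is the torus
$\Lambda=(\Z/L\Z)^D$, a single point if $D=0$. We write $|v|$ for the distance from
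$v\in\Lambda$ to the origin in the maximum norm, and $B_\ell=\{v:|v|\le\ell\}$. A
configuration $x=(x_v)\in(\R^d)^\Lambda$ has energy
\begin{equation}\label{ham}
\cH(x)=\tfrac12\,x\cdot Ax+V(x),\qquad V(x)=\sum_{v}V_v(x_v),\qquad
A=-\nabla^2+\kappa ,
\end{equation}
where $\nabla^2$ is the lattice Laplacian. Matrices such as $A$ are indexed by
$\Lambda$ and act in the same way on the $d$ components. The $V_v$ are independent,
centred, continuous Gaussian fields on $\R^d$, with $V_v(0)=0$ and
\[
\E\,(V_v(z'+z)-V_v(z'))^2=\Gamma(z)=2\int(1-\cos q\cdot z)\,S(q)\,dq .
\]
The spectrum $S$ is even and satisfies
\begin{equation}\label{spec}
c_0\,|q|^{-d-2H}(1+|q|)^{-r}\le S(q)\le C_0\,|q|^{-d-2H}
\end{equation}
for some $c_0,C_0>0$ and $r\ge0$. {\it When $D=0$ we require $r=0$.} Thus
$\Gamma(z)\le C|z|^{2H}$. A pure power law gives the fractional Brownian field, and
the exponent of \cite{BM} is $\eta=2-d-2H$. The case $d=1$, $H=1/2$ is the interface
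with random field disorder. Taking $r$ large allows potentials with any finite
number of derivatives.

We assume throughout that
\[
0<\kappa\le1,\qquad 0<T=1/\beta\le T_0,\qquad
L\ge\lk:=\kappa^{-1/2}\quad\hbox{if }D\ge1 .
\]
Positive constants $c,C$ depend only on $D,d,H,r,c_0,C_0,T_0$ and may change from
line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. The exponents are
\begin{equation}\label{expo}
\zeta=\frac{4-D}{4-2H},\qquad \theta=2\zeta+D-2=H\zeta+\frac D2 .
\end{equation}
To a length $\ell$ we associate the height $h=\ell^\zeta$. For $D=0$ the length is
only a parameter, and $\ell^\theta=h^H$.

The Gibbs measure $\pi(dx)\propto e^{-\beta\cH(x)}dx$ has average $\la\cdot\ra$.
Given two replicas $x^1,x^2$, drawn independently from $\pi$, we put $s=x^2-x^1$.
We call $\rho$ the averaged law of $s$, multiplied by $\beta$:
\[
\rho(g)=\beta\,\E\la g(x^2-x^1)\ra .
\]
The variable $\sup_x|V(x)|/(1+|x|)$ has Gaussian tails. Hence $x$ has finite moments
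of all orders under $\E\la\cdot\ra$, locally uniformly in the parameters. This
justifies the differentiations below.

\subsection{The tilt symmetry}\label{s:tilt}

We recall the symmetry of \cite{SVBO}, which holds for any positive definite $A$.
For $w\in(\R^d)^\Lambda$, let $\pi_w$ be the Gibbs measure of $\cH(x)-x\cdot Aw$.
The field $V(w+\cdot)-V(w)$ has the law of $V$. Therefore the random measure $\pi_w$
has the law of $\pi$ translated by $w$, and the same is true of the set of ground
states. We need three consequences.

First, the minimum of $\cH(x)-x\cdot Aw$ is concave in $w$, hence differentiable
almost everywhere, and the minimiser is unique wherever it is differentiable. By the
symmetry, the ground state $x^*$ of $\cH$ is almost surely unique.

Second, $\E\log\la e^{\beta x\cdot Aw}\ra=\frac\beta2w\cdot Aw$. Also
$\E\la x\ra=0$, because $V(-\,\cdot)$ has the law of $V$. The relative entropy of
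$\pi_w$ with respect to $\pi$ thus satisfies
\begin{equation}\label{kl}
\E\KL(\pi_w|\pi)=\tfrac\beta2\,w\cdot Aw .
\end{equation}

Third, let $X=f\cdot x$ and let $p\ge2$ be even. Differentiating the average of
$X^{p-1}$ along $w=tA^{-1}f$ gives
\[
\beta\,\E\big[\la X^p\ra-\la X^{p-1}\ra\la X\ra\big]
=(p-1)\,(f\cdot A^{-1}f)\,\E\la X^{p-2}\ra .
\]
Since $(a^{p-1}-b^{p-1})(a-b)\ge2^{2-p}(a-b)^p$, it follows that
\begin{equation}\label{sumrule}
\rho(|f\cdot s|^p)\le C_p\,(f\cdot A^{-1}f)\,\E\la|f\cdot x|^{p-2}\ra .
\end{equation}

\subsection{Results}

The first result determines, up to constants, the quantity which plays the role of
the Parisi function.

\begin{theorem}\label{t:rep}
Under the assumptions of Section 2.1,
\begin{align}
\E\la\one\{|x^1_0-x^2_0|\ge h\}\ra&\le C\,T\,h^{-\theta/\zeta}
&&\hbox{for all }h\ge1,\label{up}\\
\E\la\one\{|x^1_0-x^2_0|\ge h\}\ra&\ge c\,T\,h^{-\theta/\zeta}
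&&\hbox{for }1\le h\le c\,\lk^\zeta .\label{low}
\end{align}
If $D=0$, then $\theta/\zeta=H$ and (\ref{up}) holds for all $h>0$.
\end{theorem}

Let $\cD_\ell$ be the set of displacements $s$ such that $|s_v|\ge\ell^\zeta$ for at
least half of the sites $v\in B_\ell$. The droplet energy at scale $\ell$ is
\[
E_\ell=\min_{s\in\cD_\ell}\ \cH(x^*+s)-\cH(x^*) .
\]

\begin{theorem}\label{t:drop}
Under the same assumptions, for $1\le\ell\le c\,\lk$ and all $t\ge0$,
\[
e^{-Ct-Ct^2}\le\PP(E_\ell\ge t\,\ell^\theta)\le e^{-ct}.
\]
In particular $\PP(E_\ell<t\,\ell^\theta)\asymp t$ for $0<t\le1$.
\end{theorem}

Now take $d=1$ and move the centre of the well to $w\in\R$. Let $x(w)$ be the ground
state of $\cH(x)-\kappa w\sum_vx_v$. The renormalised force correlator of the
{\sc frg} is \cite{MLW}
\[
\Delta(w)=\kappa^2\sum_{v}\Cov\big(x_0(0),x_v(w)\big).
\]
It is an even function of $w$.

\begin{theorem}\label{t:cusp}
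Assume in addition that $d=1$, $1\le D\le3$ and $\kappa\le c$. Then
$\Delta(0)\asymp\lk^{D+2\zeta-4}$, and for $0<t\le c$,
\[
c\,t\le1-\frac{\Delta(t\,\lk^\zeta)}{\Delta(0)}\le C\,t\,\log^D(1/t).
\]
\end{theorem}

The constants do not depend on $L$ or $\kappa$. The cusp is therefore present in
every limit point of the rescaled correlator as $L\to\infty$ and $\kappa\to0$, even
when the bare force correlator is twice differentiable.

\section{A generating function for the weights}

In this section $A$ is any positive definite matrix. For a bounded measurable
function $g$ of the displacement, define
\begin{equation}\label{psi}
\Psi_A(g)=\E\int\frac{\pi(dx)}{\int e^{-\beta g(x'-x)}\,\pi(dx')} .
\end{equation}
We drop the index $A$ when it is fixed. Clearly $\Psi(0)=1$, $\Psi$ is increasing in
$g$, and the derivative of $\Psi(\lambda g)$ at $\lambda=0$ is $\rho(g)$.

\subsection{The REM}

To see what $\Psi$ measures, suppose that $\pi$ consists of atoms with the weights
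$\omega_i$ of the {\sc rem}, so that \cite{BM}
\[
Y_{k+1}=\E\sum_i\omega_i^{k+1}=\frac{(1-\mu)(2-\mu)\cdots(k-\mu)}{k!}.
\]
With $g=\one\{s\ne0\}$ and $\tau$ small, the binomial series gives
\begin{equation}\label{rem}
\Psi(\tau Tg)=e^\tau\sum_{k\ge0}Y_{k+1}(1-e^\tau)^k=e^{\mu\tau}.
\end{equation}
The formula for the $Y_k$ thus says that $\log\Psi(\lambda g)=\lambda\rho(g)$. This
linearity is the simplest case of Panchenko's form \cite{Pa} of the
Ghirlanda--Guerra identities \cite{GG}. Its counterpart at $T=0$ is the exponential
distribution of gaps derived by Franz and Parisi \cite{FP}.

\subsection{Log-concavity}

We use the following form of Pr\'ekopa's theorem \cite{Pr,Bo}. If a measurable
function of two variables is jointly log-concave, then its integral over one of
them, against Lebesgue measure or against a Gaussian Radon measure on a locally
convex space, is log-concave in the other. Put
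\[
J(A,g,y)=\E\left[\left(\int
e^{-\beta\left(V(s)+\frac12s\cdot As+g(s)+s\cdot y\right)}ds\right)^{-1}\right].
\]

\begin{lemma}\label{l:conc}
{\rm(a)} The function $(A,g)\mapsto d\log\det A+\log\Psi_A(g)$ is jointly concave.
In particular, for $g$ of any sign,
\begin{equation}\label{tangent}
\Psi(g)\le e^{\rho(g)} .
\end{equation}
{\rm(b)} Under $\E\la\cdot\ra$, the force $y=Ax$ has density
$(\det A)^{-d}J(A,0,y)$. The function $J(A,0,y)$ is log-concave in $y$ and
nondecreasing in $A$.
\end{lemma}

\begin{proof}
The partition function cancels in (\ref{psi}), leaving
\[
\Psi_A(g)=\int dx\ \E\left[\left(\int
e^{-\beta(\cH(x+s)-\cH(x)+g(s))}ds\right)^{-1}\right].
\]
For each fixed $x$ we may replace $V(x+s)-V(x)$ by $V(s)$, so the expectation equals
$J(A,g,Ax)$. For $g=0$ it is the averaged density of $x$. Changing variables, we get
\[
(\det A)^d\,\Psi_A(g)=\int J(A,g,y)\,dy .
\]
The exponent in the definition of $J$ is linear in $(V,A,g,y)$. By H\"older's
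inequality the integral over $s$ is log-convex in these variables, so its inverse is
log-concave. We apply Pr\'ekopa's theorem to $V$ and then to $y$. Inequality
(\ref{tangent}) says that $\log\Psi(\lambda g)$ lies below its tangent at
$\lambda=0$. The monotonicity in $A$ is clear from the definition of $J$.
\end{proof}

We shall combine (b) with Borell's lemma \cite{Bo}: if $N$ is a seminorm of a
log-concave random vector, then $\PP(N>t\,\E N)\le Ce^{-ct}$ with universal
constants. In particular the $L^k$ norm of a linear form in $x$ is at most $C_k$
times its $L^2$ norm.

A bound in the opposite direction holds when $g$ can be absorbed in the disorder.
Fix a smooth even function $\chi:\R^d\to[0,1]$, equal to $1$ for $|z|\le1/2$ and to
$0$ for $|z|\ge1$, and put $u_h(z)=1-\chi(z/h)$. Then
\[
\one\{|z|\ge h\}\le u_h(z)\le\one\{|z|>h/2\}.
\]
Writing $\chi(z)=\int e^{iq\cdot z}\hat\chi(q)dq$, we have
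$u_h(z)=\int(1-e^{iq\cdot z})\,h^d\hat\chi(hq)\,dq$. So $u_h$ belongs to the
Cameron--Martin space of $V_v$, and by (\ref{spec}) its norm satisfies
\begin{equation}\label{cm}
\|u_h\|^2\le\int\frac{h^{2d}|\hat\chi(hq)|^2}{S(q)}\,dq\le C\,h^{-2H}
\end{equation}
for $h\ge1$, and for all $h>0$ if $r=0$. We call $U$ {\it admissible} if
$U(s)=\sum_va_vu_h(s_v)$ with $a_v\ge0$. Its Cameron--Martin norm is given by
$\|U\|^2=\|u_h\|^2\sum_va_v^2$. By (\ref{expo}), the average of $u_h(s_v)$ over
$B_\ell$ has norm at most $C\ell^{-\theta}$ when $h=\ell^\zeta$ and
$1\le\ell\le\lk$.

\begin{lemma}\label{l:cm}
If $U$ is admissible, then $e^{\lambda^2\|U\|^2/2}\,\Psi(\lambda U)$ is the moment
generating function of a real random variable. For all real $\lambda$,
\begin{equation}\label{sandwich}
\lambda\rho(U)-\tfrac12\lambda^2\|U\|^2\le\log\Psi(\lambda U)\le\lambda\rho(U).
\end{equation}
\end{lemma}

\begin{proof}
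In $J(A,\lambda U,y)$ each $V_v$ is shifted by $\lambda a_vu_h$. By the
Cameron--Martin formula, the shift can be replaced by a weight
$e^{\lambda I-\lambda^2\|U\|^2/2}$, where $I$ is a measurable linear function of the
disorder. So $\Psi(\lambda U)$ is the integral of this weight against a positive
measure on pairs $(V,y)$. That measure does not depend on $\lambda$ and has mass
$\Psi(0)=1$. The logarithm of a moment generating function is convex, which gives
the lower bound. The upper bound is (\ref{tangent}).
\end{proof}

\subsection{Two consequences}

The first consequence limits the effect of the confinement on the distance between
replicas.

\begin{lemma}\label{l:flow}
Let $\rho_t$ be the measure $\rho$ for the matrix $A+t$, with $t\ge0$. If $U$ is
admissible, then
\[
\left|\frac{d}{dt}\rho_t(U)\right|\le\|U\|\,\sqrt{d\,\tr\,(A+t)^{-2}} .
\]
\end{lemma}

\begin{proof}
The function $\Phi(\lambda,t)=d\log\det(A+t)+\log\Psi_{A+t}(\lambda U)$ is smooth,
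and it is concave by Lemma~\ref{l:conc}. At $\lambda=0$,
\[
\Phi_{tt}=-d\,\tr\,(A+t)^{-2},\qquad\Phi_{\lambda t}=\frac d{dt}\rho_t(U),\qquad
-\|U\|^2\le\Phi_{\lambda\lambda}\le0,
\]
where the lower bound on $\Phi_{\lambda\lambda}$ comes from Lemma~\ref{l:cm}. A
negative semidefinite Hessian satisfies
$\Phi_{\lambda t}^2\le\Phi_{\lambda\lambda}\Phi_{tt}$.
\end{proof}

The second consequence says that if distant states are available at a typical cost
$\lambda$, and $\|U\|$ is at most of order $1/\lambda$, then they are populated with
probability at least of order $T/\lambda$.

\begin{lemma}\label{l:soft}
For every $R>0$ there is $\delta>0$, depending only on $R$, with the following
property. Let $U$ be admissible, and let $\lambda\ge T$ satisfy $\lambda\|U\|\le R$.
Suppose that a probability measure $\nu$, depending on $V$, satisfies
\[
\E\KL(\nu|\pi)\le\beta\lambda,\qquad
\E\,(\pi\otimes\nu)\{U(x^2-x^1)\ge\tfrac12\}\ge\tfrac12 .
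\]
Then $\rho(U)\ge\delta/\lambda$.
\end{lemma}

\begin{proof}
Draw $V$, draw $x^1$ from $\pi$, and let $G=\{x:U(x-x^1)\ge\frac12\}$. We have
$\nu(G)\ge1/4$ with probability at least $1/3$, and $\KL(\nu|\pi)\le6\beta\lambda$
with probability at least $5/6$. When both events occur, the entropy inequality
\[
\KL(\nu|\pi)\ge\nu(G)\log\frac1{\pi(G)}-\log2
\]
gives $\pi(G)\ge e^{-24\beta\lambda}/16$. In that case
\[
\int e^{56\beta\lambda U(x-x^1)}\pi(dx)\ge e^{4\beta\lambda}/16\ge2 .
\]
This integral is always at least $1$. Hence the function $\psi(z)=\Psi(z\lambda U)$
satisfies $\psi(-56)\le11/12$.

Put $\eps=\lambda\rho(U)$. By Lemma~\ref{l:cm}, $\psi$ extends to an entire function
with
\[
|\psi(z)|\le\psi(\operatorname{Re}z)\,e^{R^2(\operatorname{Im}z)^2/2}
\le e^{\eps|z|+R^2|z|^2/2}.
\]
Since $U\ge0$, we also have $1\le\psi(z)\le e^\eps$ for $0\le z\le1$. Suppose there
were a sequence of examples with $\eps\to0$. By Montel's theorem, a subsequence of
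the functions $\psi$ would converge locally uniformly to an entire function. The
limit would equal $1$ on $[0,1]$, hence everywhere. This contradicts
$\psi(-56)\le11/12$.
\end{proof}

\section{The distance between two replicas}

We now prove Theorem~\ref{t:rep}. The upper bound will be obtained in the form
\begin{equation}\label{upu}
\rho(u_h(s_0))\le C\ell^{-\theta},\qquad h=\ell^\zeta\ge1 .
\end{equation}

\subsection{The particle}

Let $D=0$. The number $b=\sup_{h>0}h^H\rho(|s|\ge h)$ is finite, because $\rho$ has
finite mass and finite second moment. We must show that $b\le C$.

Fix $h>0$ and $0<\eps<1$. Put $\lambda=h^H$, $a=e^{-\beta\lambda}$ and
$g(s)=\min(1,\eps|s|/h)$. Tile $\R^d$ by cubes $Q$ of diameter $h$. Since $u_{2h}$
vanishes for $|s|\le h$ and is at most $1$,
\begin{equation}\label{cubes}
\Psi(\lambda u_{2h})\le\E\sum_Q\frac{\pi(Q)}{\pi(Q)+a(1-\pi(Q))} .
\end{equation}
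For a given cube, let $W(x)=\min(1,\eps\,{\rm dist}(x,Q)/h)$ and $Q'=\{W<1\}$. We
have $W(x')-W(x)\le g(x'-x)$, and therefore
\[
\int_{Q'}\frac{\pi(dx)}{\int e^{-\beta\lambda g(x'-x)}\pi(dx')}
\ge\frac{\int_{Q'}e^{-\beta\lambda W}d\pi}{\int e^{-\beta\lambda W}d\pi}
\ge\frac{\pi(Q)}{\pi(Q)+a(1-\pi(Q))} .
\]
Each point belongs to at most $(C/\eps)^d$ of the sets $Q'$. Summing over the cubes
and using (\ref{cubes}), we find
$\Psi(\lambda u_{2h})\le(C/\eps)^d\,\Psi(\lambda g)$. We bound the left side from
below by (\ref{sandwich}) and (\ref{cm}), and the right side from above by
(\ref{tangent}). This gives
\[
h^H\rho(|s|\ge2h)\le C+d\log(C/\eps)+h^H\rho(g).
\]
Moreover $\rho(g)=\int_0^1\rho(|s|>th/\eps)\,dt\le b\,(\eps/h)^H/(1-H)$. Taking the
supremum over $h$,
\[
2^{-H}b\le C+d\log(C/\eps)+\frac{\eps^H}{1-H}\,b .
\]
A small fixed $\eps$ gives $b\le C$. This proves (\ref{up}) for all $h>0$, and also
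(\ref{upu}).

\subsection{Manifolds}\label{s:man}

Let $1\le D\le3$, so that $1/4<\zeta<3/2$. We decompose $x$ into scales. Put
$\ell_j=2^{j-2}$ for $j\ge0$, and let $j_*$ be the last index with $\ell_j\le\lk$.
Let $\Pi_j$ be the spectral projection of $A$ on the eigenvalues at most
$\ell_j^{-2}$, and let $P_j=\Pi_j-\Pi_{j+1}$. The eigenvalues of $A$ lie in
$[\kappa,13]$, so $P_0+\dots+P_{j_*}$ is the identity. The wave vectors selected by
$\Pi_j$ have length at most $C/\ell_j$. As $L\ge\lk$, we get
\begin{equation}\label{rank}
\rank\Pi_j\le C|\Lambda|\,\ell_j^{-D},\qquad
\tr A^{-2}\le C|\Lambda|\,\kappa^{D/2-2}.
\end{equation}
The following bound on the roughness at each scale is proved in the Appendix.

\begin{proposition}\label{p:rough}
For $0\le j\le j_*$, we have $\E\la|(P_jx)_0|^2\ra\le C\ell_j^{2\zeta}$.
\end{proposition}

Write $\|\cdot\|_k$ for the norm of $L^k(\E\la\cdot\ra)$. On the range of $P_j$, a
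first difference of step $v$ is a Fourier multiplier bounded by
$C\min(1,|v|/\ell_j)$, and a second difference is bounded by the square of this. By
translation invariance, Proposition~\ref{p:rough} controls these differences in
$L^2$, and Borell's lemma controls them in $L^k$. Summing over $j$ gives
\begin{equation}\label{rough}
\begin{gathered}
\|x_0\|_k\le C_k\lk^\zeta,\qquad
\|x_v-x_0\|_k\le C_k\lk^\zeta\,(|v|/\lk)^{1/4},\\
\|x_v-2x_0+x_{-v}\|_2\le C|v|^\zeta .
\end{gathered}
\end{equation}

We also need moments under $\rho$. From now on $p=2$ if $D=1$, and $p=6$ if $D=2$ or
$3$. The number $\alpha=\zeta-\theta/p$ equals $1/2$, $2\zeta/3$ and $(4\zeta-1)/6$
for $D=1,2,3$ respectively, so $0<\alpha<1$. Let $f\cdot x$ be a component of
$(P_jx)_0$. Then $f\cdot A^{-1}f\le C\ell_j^{2-D}$ by (\ref{rank}), and
(\ref{sumrule}) gives
\[
\rho(|f\cdot s|^p)^{1/p}\le C\big(\ell_j^{2-D+(p-2)\zeta}\big)^{1/p}=C\ell_j^\alpha .
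\]
For a component of $(P_jx)_v-(P_jx)_0$, the same bound holds with the additional
factor $\min(1,|v|/\ell_j)$. Minkowski's inequality then yields
\begin{equation}\label{palm}
\rho(|s_0|^p)\le C\lk^{p\zeta-\theta},\qquad
\rho(|s_v-s_0|^p)\le C|v|^{p\zeta-\theta}.
\end{equation}

If $\ell\ge\lk$, the first of these bounds proves (\ref{upu}), since
$u_h(z)\le(2|z|/h)^p$. If $1\le\ell<\lk$, we increase the confinement from $\kappa$
to $\ell^{-2}$, a value for which (\ref{upu}) has just been proved. Apply
Lemma~\ref{l:flow} to $U=|\Lambda|^{-1}\sum_vu_h(s_v)$. Here
$\rho(U)=\rho(u_h(s_0))$ and $\|U\|\le Ch^{-H}|\Lambda|^{-1/2}$. By (\ref{rank}) the
volume cancels, and the total change of $\rho(U)$ is at most
\[
Ch^{-H}\int_0^{\ell^{-2}}t^{D/4-1}\,dt\le Ch^{-H}\ell^{-D/2}=C\ell^{-\theta}.
\]
This proves (\ref{upu}), and hence (\ref{up}).

\subsection{The lower bound}

We construct a trial measure $\nu$ for Lemma~\ref{l:soft}, with
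$\lambda=C\ell^\theta$ and $\|U\|\le C\ell^{-\theta}$. The condition $\lambda\ge T$
holds for a large constant, since $\ell\ge1$ and $T\le T_0$.

Let first $D\ge1$, and let $\ell$ be an integer with $1\le\ell\le\lk/6$. Choose a
unit vector $n\in\R^d$ and a large constant $M$, and put
\[
w_v=Mh\,\min\big(1,(2-|v|/\ell)_+\big)\,n,\qquad\nu=\pi_w .
\]
Then $w\cdot Aw\le CM^2h^2\ell^{D-2}=CM^2\ell^\theta$, so (\ref{kl}) gives the
entropy condition. Let $e$ be the vector of length $3\ell$ along the first axis of
$\Lambda$, and set
\[
U(s)=\frac1{|B_\ell|}\sum_{v\in B_\ell}
\big[u_{2h}(s_{v-e})+u_{2h}(s_v)+u_{2h}(s_{v+e})\big].
\]
For $v\in B_\ell$ we have $|w_{v+e}-2w_v+w_{v-e}|=2Mh$. Draw $x^1$ from $\pi$ and
$x^2$ from $\nu$. Both $x^1$ and $x^2-w$ satisfy the last bound in (\ref{rough}).
For $M$ large, therefore,
\[
|s_{v+e}-2s_v+s_{v-e}|\ge8h
\]
with probability at least $3/4$, for each $v\in B_\ell$. On this event one of the
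three displacements has length at least $2h$. By Markov's inequality, $U\ge1/2$ with
probability at least $1/2$. Lemma~\ref{l:soft} now gives
$3\rho(|s_0|\ge h)\ge\rho(U)\ge c\ell^{-\theta}$. Rounding $h^{1/\zeta}$ up to an
integer proves (\ref{low}).

Let now $D=0$ and $1\le h\le\lk^\zeta$. Take $U=u_{2h}$, and let $\nu$ be $\pi$
translated by a fixed vector $z$ of length $2h$. The law of $s$ is symmetric, so
$|s+z|\ge2h$ with probability at least $1/2$. For the entropy, Gaussian integration
by parts gives
\[
T\,\E\KL(\nu|\pi)=\E\la\cH(x+z)-\cH(x)\ra=\tfrac12\kappa|z|^2+\rho(\gamma_z),
\qquad\gamma_z(s)=\E\,V(z)V(s).
\]
Only the even part of $\gamma_z$ contributes. It equals
\[
\int(1-\cos q\cdot z)(1-\cos q\cdot s)\,S(q)\,dq
\le\min(\Gamma(z),\Gamma(s))\le C\min(2h,|s|)^{2H}.
\]
Since $\rho(|s|\ge t)\le Ct^{-H}$ for all $t>0$, we obtain $\rho(\gamma_z)\le Ch^H$.
Also $\kappa h^2\le h^H$ in the present range. Lemma~\ref{l:soft} applies and
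completes the proof of Theorem~\ref{t:rep}.\qed

\subsection{Physical interpretation}

Each scale behaves to first order like a {\sc rem}, with its own parameter
$\mu\asymp T/\ell^\theta$. The next statement makes this precise.

\begin{corollary}
{\rm(a)} Let $1\le\ell\le c\lk$, let $U$ be the average of $u_h(s_v)$ over $B_\ell$,
and put $\mu=\E\la U\ra$. Then $\mu\asymp T/\ell^\theta$, and for all real $\tau$,
\[
e^{\mu\tau-C\mu^2\tau^2}\le\Psi(\tau TU)\le e^{\mu\tau}.
\]
{\rm(b)} If $D=0$, the averaged probability that three replicas are pairwise at
distance at least $h$ is at most $C(Th^{-H})^2$.
\end{corollary}

\begin{proof}
Part (a) follows from (\ref{low}), (\ref{upu}) and (\ref{sandwich}). For (b), let
$g=\min(1,|s|/h)^2$ and $g_{ab}=g(x^b-x^a)$. The second derivative of
$\log\Psi(\lambda g)$ at zero is nonpositive, which reads
\[
2\,\E\la g_{12}g_{13}\ra-\E\la g_{12}^2\ra\le(\E\la g_{12}\ra)^2 .
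\]
The numbers $\sqrt{g_{ab}}$ are the sides of a triangle. By Heron's formula, the
left side is $16/3$ times its mean square area. On the event in (b) the triangle is
equilateral, with square area $3/16$. Finally $\E\la g_{12}\ra\le CTh^{-H}$ by
(\ref{up}).
\end{proof}

Thus the identity (\ref{rem}) holds at every scale of this range, with an error of
second order in $\mu$ and of a definite sign. For the particle, part (b) shows that
three distant states, which are needed to test ultrametricity, are also seen only at
second order.

\section{Droplets and shocks at zero temperature}

\subsection{The energy of a droplet}

We prove Theorem~\ref{t:drop} by letting $T\to0$ in $\Psi$. We first show that
\begin{equation}\label{rhoD}
\rho(\cD_\ell)\ge c\ell^{-\theta}\qquad\hbox{for }1\le\ell\le c\lk .
\end{equation}
For $D=0$ this is (\ref{low}). For $D\ge1$, let $M\ge1$. If $|s_0|\ge2Mh$ and
$s\notin\cD_\ell$, then $|s_v-s_0|\ge Mh$ for at least half of the sites of
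$B_\ell$. By (\ref{low}) and (\ref{palm}), as long as $2Mh\le c\lk^\zeta$,
\[
c(2M)^{-\theta/\zeta}\ell^{-\theta}\le\rho(|s_0|\ge2Mh)
\le\rho(\cD_\ell)+CM^{-p}\ell^{-\theta}.
\]
Since $p>\theta/\zeta$, a large fixed $M$ gives (\ref{rhoD}).

Fix $\lambda=t\ell^\theta$. For $g\ge0$, the quantity $\Psi(-g)$ is the expectation
of
\[
Z_T(g)=\int\frac{\pi(dx)}{\int e^{\beta g(x'-x)}\pi(dx')}\in[0,1].
\]
As $T\to0$, the measure $\pi$ concentrates at $x^*$.

Suppose that $E_\ell>\lambda$. The set $\cD_\ell$ is closed, and $\cH$ is continuous
and tends to infinity. So there is $\eps>0$ such that
$\cH(x+s)\ge\cH(x^*)+\lambda+\eps$ whenever $|x-x^*|\le\eps$ and $s\in\cD_\ell$.
Laplace's method gives $e^{\beta\lambda}\pi(x+\cD_\ell)\to0$ uniformly for these
$x$. Hence $Z_T(\lambda\one_{\cD_\ell})\to1$. By Fatou's lemma, (\ref{tangent}) and
(\ref{rhoD}),
\[
\PP(E_\ell>\lambda)\le\liminf_{T\to0}\Psi(-\lambda\one_{\cD_\ell})\le e^{-ct}.
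\]
The right side is continuous in $t$, so it also bounds $\PP(E_\ell\ge\lambda)$.

Now let $U$ be twice the average of $u_h(s_v)$ over $B_\ell$. This function is
continuous, and $U\ge1$ on $\cD_\ell$. If $E_\ell<\lambda$, some displacement $s$
satisfies $\cH(x^*+s)-\cH(x^*)<\lambda U(s)$. By continuity, the denominator in
$Z_T(\lambda U)$ then tends to infinity uniformly for $x$ near $x^*$, so
$Z_T(\lambda U)\to0$. By (\ref{sandwich}), (\ref{upu}) and the bound
$\|U\|\le C\ell^{-\theta}$,
\[
\PP(E_\ell\ge\lambda)\ge\limsup_{T\to0}\Psi(-\lambda U)\ge e^{-Ct-Ct^2}.
\]
This proves Theorem~\ref{t:drop}.\qed

\subsection{Shocks}

In the rest of this section $d=1$ and $1\le D\le3$. We put $\ell=\lk$,
$h=\ell^\zeta$ and $w=th$, with $t>0$ small. The energy is now submodular:
\begin{equation}\label{sub}
\cH(x\vee x')+\cH(x\wedge x')\le\cH(x)+\cH(x'),
\end{equation}
where the maximum and minimum are taken site by site. Write
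$\mathcal E(s)=\cH(x^*+s)-\cH(x^*)\ge0$. The response $y=x(w)-x(0)$ minimises
$\mathcal E(y)-\kappa w\sum_vy_v$. Comparing $y$ with $s\vee y$ and using
(\ref{sub}), we find for every $s$
\begin{equation}\label{trigger}
\kappa w\sum_v(s_v-y_v)_+\le\mathcal E(s\vee y)-\mathcal E(y)\le\mathcal E(s).
\end{equation}
The choice $s=0$ shows that $y\ge0$. By the tilt symmetry, $\E y_v=w$.

Inequality (\ref{trigger}) says that a cheap droplet is triggered by a small motion
of the well. Apply Theorem~\ref{t:drop} at the scale $\ell'=c\ell$, which is at
least $1$ when $\kappa$ is small. Put $B=B_{\ell'}$, $h'=(\ell')^\zeta$ and
$\eps=\kappa w|B|h'/8$. Then $\eps\asymp t(\ell')^\theta$, so with probability at
least $ct$ some $s\in\cD_{\ell'}$ has $\mathcal E(s)<\eps$. By (\ref{sub}), both
$s\vee0$ and $s\wedge0$ then cost less than $\eps$. One of them moves a quarter of
the sites of $B$ by at least $h'$. By the symmetry $x\to-x$, there is such a
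displacement with $s\ge0$ with at least half of this probability. In that case
(\ref{trigger}) gives $\sum_{v\in B}y_v\ge|B|h'/8$. Since $y\ge0$, translation
invariance yields
\begin{equation}\label{shock}
\sum_{|v|\le2\ell'}\E\,y_0y_v\ge\frac1{|B|}\,\E\Big(\sum_{v\in B}y_v\Big)^2
\ge c\,t\,h^2\ell^D .
\end{equation}

For a bound in the other direction, let $\phi(z)=z|z|$. Then
$\phi(b)-\phi(a)\ge(b-a)^2/2$ for $b\ge a$. The estimates (\ref{rough}) pass to
$x^*$ as $T\to0$, and $x_0(w)$ has the law of $x^*_0+w$. Hence
\begin{equation}\label{second}
\E\,y_0^2\le2\,\E[\phi(x_0^*+w)-\phi(x_0^*)]\le4w\,\E|x_0^*|+2w^2\le C\,t\,h^2 .
\end{equation}

\subsection{The cusp}

To obtain bounds uniform in the volume, we need the decay of correlations
\begin{equation}\label{decay}
|\Cov(x_0(w_1),x_v(w_2))|\le Ch^2e^{-c|v|/\ell}\qquad\hbox{for all }w_1,w_2\in\R .
\end{equation}
For $|v|\le4\ell$ it follows from (\ref{rough}). Otherwise let
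$R=\lfloor|v|/2\rfloor$, $M=hR/\ell$ and $Q=\{v':|v'|<R\}$.

Kolmogorov's chaining argument, applied to (\ref{rough}) with $k>4D$, shows that the
maximum of $|x_{v'}|$ over a box of side $\ell$ has mean at most $Ch$. By Borell's
lemma it has an exponential tail on the scale $h$. This bound passes to $x^*$.
Covering $B_R$ by such boxes, we see that the event
$\Omega=\{\max_{B_R}|x^*|\le M\}$ satisfies $\PP(\Omega^c)\le Ce^{-cR/\ell}$.

Let $x^\pm$ be the ground states in $Q$ with boundary values $\pm M$. They depend
only on the potentials in $Q$. Let $\varphi$ solve $(-\nabla^2+\kappa)\varphi=0$ in
$Q$ with boundary value $1$. Comparison with
$\sum_i\cosh(\sigma v'_i)/\cosh(\sigma R)$, where $2(\cosh\sigma-1)=\kappa$, gives
$\varphi_0\le Ce^{-cR/\ell}$. The boundary values act as a tilt by $\pm M\varphi$
for the Dirichlet matrix of $Q$. By Section~\ref{s:tilt}, the ground states $x^\pm$
are almost surely unique, and
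\[
\E(x_0^+-x_0^-)=2M\varphi_0 .
\]
Uniqueness and (\ref{sub}) imply that $x^-\le x^+$, and that $x^-\le x^*\le x^+$ in
$Q$ on the event $\Omega$. Let $X$ be $x_0^+$ truncated to $[-M,M]$. On $\Omega$ we
have $(x_0^*-X)^2\le2M(x_0^+-x_0^-)$. Therefore
\[
\E(x_0^*-X)^2\le4M^2\varphi_0+(\|x_0^*\|_4+M)^2\,\PP(\Omega^c)^{1/2}
\le Ch^2e^{-cR/\ell}.
\]
The same approximation holds at every site and for every $x(w_i)-w_i$, which is the
ground state in a translated potential. The boxes $Q$ and $v+Q$ are disjoint, so the
two approximations are independent. This proves (\ref{decay}).

Summing (\ref{decay}) gives $\Delta(0)\le C\kappa^2h^2\ell^D$. Next, by the tilt
symmetry and translation invariance,
\[
\Delta(0)-\Delta(w)=\tfrac12\kappa^2\sum_v\Cov(y_0,y_v)
=\tfrac12\kappa^2\sum_v(\E\,y_0y_v-w^2).
\]
Split the sum at $|v|=C\ell\log(1/t)$. By (\ref{decay}), the distant sites
contribute at most $t^2h^2\ell^D$ in absolute value. For the other sites we use
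(\ref{shock}) and $y\ge0$ from below, and (\ref{second}) from above. The result is
\[
ct-Ct^2\log^D(1/t)\le\frac{\Delta(0)-\Delta(w)}{\kappa^2h^2\ell^D}
\le Ct\log^D(1/t).
\]
For small $t$ the left side is at least $ct/2$. Since $|\Delta(w)|\le\Delta(0)$, a
fixed small $t$ also gives $\Delta(0)\ge c\kappa^2h^2\ell^D$. As
$\kappa^2h^2\ell^D=\lk^{D+2\zeta-4}$, Theorem~\ref{t:cusp} is proved.\qed

\section{Perspectives}

For the potentials (\ref{spec}), the question of \cite{BM} has a definite answer at
the level of two states. The power law given by continuous {\sc rsb} is correct up
to constants for every finite $d$, and it reflects a distribution of droplet
energies whose weight below $t\ell^\theta$ is of order $t$. Both statements are read
from the same function $\Psi$.

The statistics of three states remain to be understood. We have bounded the second
order corrections, but we have not shown that they differ from the ultrametric
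prediction. It would also be desirable to prove that $E_\ell/\ell^\theta$ and the
rescaled correlator converge, and to remove the logarithm from
Theorem~\ref{t:cusp}.

Lemma~\ref{l:conc} makes no use of the form (\ref{spec}) of the spectrum. The long
range correlations matter because they make the Cameron--Martin norm of a block of
the same order as $\ell^{-\theta}$. For manifolds in a short range potential these
two scales are expected to differ, and matching bounds will need a further idea.

\section*{Appendix}

We prove Proposition~\ref{p:rough}. The concentration step adapts the tilting
argument of \cite[Lemma 2.4]{DEP}. Lemma~\ref{l:conc}(b) then transfers the estimate
from a strongly confined manifold to a weakly confined one. We use the
Maurey--Pisier inequality \cite{Pi}: a differentiable function $F$ of a Gaussian
field satisfies $\|F-\E F\|_n\le C\sqrt n\,\|\,|\nabla F|\,\|_n$ for $n\ge2$, where
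the gradient is measured in the Cameron--Martin norm.

Keep the notation of Section~\ref{s:man}. Put
$|x|_*=(|\Lambda|^{-1}\sum_v|x_v|^2)^{1/2}$, and $n_j=2|\Lambda|\ell_j^{-D}\ge2$ for
$j\le j_*$. For $i\le j_*+1$, let $A_i=\max(A,\ell_i^{-2})$ be the matrix obtained
by raising to $\ell_i^{-2}$ all the smaller eigenvalues of $A$. Thus $A_{j_*+1}=A$.
Let $\|\cdot\|_{n,i}$ be the $L^n$ norm under $\E\la\cdot\ra$ for the model with
matrix $A_i$. Define finite numbers $b_j$ and $b$ by
\[
\big\|\,|\Pi_jA_jx|_*\big\|_{n_j,j}=b_j\,\ell_j^{\zeta-2},\qquad
b=\max_{j\le j_*}b_j .
\]

\medskip\noindent{\it Comparison of the models.} Let $j\le j_*$ and
$j\le i\le j_*+1$. Then $A\le A_i\le A_j$, and (\ref{rank}) gives
\[
\log\frac{\det A_j}{\det A_i}\le\sum_{k=j}^{j_*}\rank(P_k)\,\log4^{k+1-j}\le Cn_j .
\]
By Lemma~\ref{l:conc}(b), the density of $A_ix$ in model $i$ is at most $e^{Cn_j}$
times the density of $A_jx$ in model $j$. This factor costs only a constant in an
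$L^{n_j}$ norm. As $A_i\ge\ell_j^{-2}/4$ on the range of $P_j$, we obtain
\begin{equation}\label{transfer}
\big\|\,|P_jx|_*\big\|_{n_j,i}\le Cb\,\ell_j^\zeta .
\end{equation}
For $i\le j_*$ we have $x=\ell_i^2\Pi_iA_ix+\sum_{j<i}P_jx$, and $n_i\le n_j$ in
each term. Hence
\begin{equation}\label{total}
\big\|\,|x|_*\big\|_{n_i,i}\le Cb\,\ell_i^\zeta .
\end{equation}

\medskip\noindent{\it Concentration.} Fix $i\le j_*$, work in model $i$, and write
$\ell=\ell_i$, $n=n_i$. The free energy
\[
F(w)=-T\log\int e^{-\beta\left(\frac12s\cdot A_is+V(w+s)-V(w)\right)}ds
\]
has the same law for every $w$. For a deterministic $x$, the variance of $V(x)$ is
$\sum_v\Gamma(x_v)\le C|\Lambda|\,|x|_*^{2H}$. So the gradient of $F(0)$ with
respect to the disorder has norm at most $C|\Lambda|^{1/2}\la|x|_*^H\ra$. The
Maurey--Pisier inequality and (\ref{total}) give
\[
\|F(w)-F(0)\|_n\le C\sqrt{n|\Lambda|}\,(b\ell^\zeta)^H,\qquad
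\|V(w)\|_n\le C\sqrt{n|\Lambda|}\,|w|_*^H .
\]
Completing the square, we have $\la e^{\beta x\cdot A_iw}\ra=e^{\beta K}$, where
\[
K=\tfrac12w\cdot A_iw-V(w)-F(w)+F(0).
\]
The Gibbs probability of $x\cdot A_iw\ge K+zT$ is thus at most $e^{-z}$.
Consequently $\|(x\cdot A_iw)_+\|_n\le\|K\|_n+nT$.

Take $w$ in the range of $\Pi_i$ with $|w|_*=R\ell^\zeta$, where $R\ge1$. By
(\ref{expo}),
\[
w\cdot A_iw=R^2|\Lambda|\ell^{\theta-D},\qquad
\sqrt{n|\Lambda|}\,\ell^{H\zeta}=\sqrt2\,|\Lambda|\ell^{\theta-D},\qquad
nT\le C|\Lambda|\ell^{\theta-D}.
\]
It follows that
\[
\|(x\cdot A_iw)_+\|_n\le C|\Lambda|\ell^{\theta-D}(R^2+b^H).
\]
This sphere of vectors $w$ has a net of at most
$5^{d\rank\Pi_i}\le e^{Cn}$ points, with mesh half of its radius. The maximum of
$x\cdot A_iw$ over the net is at least
$\frac12|\Lambda|R\ell^\zeta|\Pi_iA_ix|_*$. Taking a maximum over $e^{Cn}$ points
costs only a constant in $L^n$. Since $\theta-D=2\zeta-2$, we conclude that
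\[
R\,b_i\le C(R^2+b^H).
\]
The choice $R=(1+b)^{H/2}$ gives $b\le C(1+b)^{H/2}$, and so $b\le C$.
Proposition~\ref{p:rough} now follows from (\ref{transfer}) with $i=j_*+1$ and from
translation invariance.\qed

\end{document}
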